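# ON AN AVERAGING PROOF OF THE GENERALIZED VARIANCE BOUND FOR THE TRANSFORMATION AND RE-TRANSFORMATION MEDIAN

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Chakraborty and Chaudhuri (1996, *Proceedings of the American Mathematical Society*) obtained a sharp lower bound for the conditional asymptotic generalized variance of their affine equivariant median under elliptic symmetry. The bound amounts to $\det D\ge\det P$, where $P$ is a nonsingular correlation matrix and $D$ is obtained by applying $(2/\pi)\sin^{-1}$ to each entry of $P$. A short proof is given. One elementary integral shows that $D$ is an average of unitary conjugates of $P$, and the arithmetic–geometric mean inequality then yields the bound and all cases of equality. The limit theorem behind the bound is also proved directly, for an elliptically symmetric density whose standardized univariate marginal is continuous and positive at zero.

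*Key words and phrases.* Arcsine transformation, correlation matrix, generalized variance, multivariate median.

## 1. INTRODUCTION

The vector of co-ordinatewise medians is among the oldest estimates of multivariate location, and its large sample behavior is well understood (see e.g. Mood [12], Babu and Rao [2]). It is not affine equivariant. Chakraborty and Chaudhuri [5] removed this defect by taking the medians in a co-ordinate system built from the data. Their main result concerns elliptically symmetric distributions and has two parts. Theorem 3.1 of [5] identifies the limiting normal distribution of the estimate, and Theorem 3.2 of [5] gives a sharp lower bound for its generalized variance. This bound is the basis of their adaptive choice of co-ordinates (see also [6]).

The bound is a determinant inequality, which is proved in [5] by induction on the dimension. The inductive step rests on the maximal correlation theorem for jointly normal vectors (see Lancaster [10]). The inequality can also be deduced from the Taylor series of the arcsine, Schur's product theorem and Oppenheim's inequality [13]. In either case, the essential comparison is made by a quoted theorem.

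In this note, we write the matrix in question as the mean of a random positive definite matrix whose determinant is constant and equal to the required bound. The proof needs only the characteristic function of the normal law and the arithmetic–geometric mean inequality. It treats all dimensions at once, with no series expansion and no partitioning of matrices.

In Section 2, we recall the estimate. In Section 3, we state both parts of the result and the averaging identity, and we discuss earlier arguments. The proofs are in the Appendix, and they use no result of [5].

## 2. THE TRANSFORMATION AND RE-TRANSFORMATION MEDIAN

Vectors are columns. The superscript $T$ denotes the transpose, and $*$ the conjugate transpose. Let $X_1,\dots,X_n$ be i.i.d. observations with a density on $\mathbb R^d$, where $n>d+1$. Fix a set $\alpha=\{i_0,i_1,\dots,i_d\}$ of $d+1$ indices with a distinguished element $i_0$, neither depending on $n$. The $d\times d$ matrix
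$$\mathbf X=(X_{i_1}-X_{i_0},\dots,X_{i_d}-X_{i_0})$$
is almost surely invertible.

Let $\hat\phi_n$ be the vector of co-ordinatewise medians of the $m=n-d-1$ points $\mathbf X^{-1}X_j$ with $j\notin\alpha$. When $m$ is even, any measurable choice between the two middle values may be used. The estimate introduced in [5] is
$$\hat\theta_n=\mathbf X\hat\phi_n .$$
As $\alpha$ and $i_0$ stay fixed, we omit them from the notation.

## 3. ASYMPTOTIC PROPERTIES OF THE MEDIAN

**3.1. The elliptically symmetric case.** Let the common density of the observations be
$$(\det\Sigma)^{-1/2}f\{(x-\theta)^T\Sigma^{-1}(x-\theta)\},$$
with $\theta\in\mathbb R^d$ and $\Sigma$ positive definite. Factor $(\Sigma^{-1/2}\mathbf X)^{-1}=RJ$, where $R$ is diagonal with positive diagonal entries and the rows $u_1^T,\dots,u_d^T$ of $J$ are unit vectors. Put $\gamma_{kl}=u_k^Tu_l$ and
$$P=JJ^T=(\gamma_{kl}),\qquad D=\Big(\frac2\pi\sin^{-1}\gamma_{kl}\Big),\qquad V=J^{-1}D\,(J^T)^{-1}.$$
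Both $P$ and $D$ have unit diagonal. Since $J$ is invertible, $P$ is positive definite and $|\gamma_{kl}|<1$ for $k\ne l$.

**Theorem 3.1.** *Suppose that the univariate marginal density $g$ of $f(x^Tx)$ is continuous and positive at zero, and let $c=\{2g(0)\}^{-2}$. Then, conditionally on the $X_j$ with $j\in\alpha$, the distribution of $\sqrt n(\hat\theta_n-\theta)$ converges weakly to $N_d(0,\,c\,\Sigma^{1/2}V\Sigma^{1/2})$ as $n\to\infty$.*

The conditional asymptotic generalized variance of $\hat\theta_n$ is therefore $(c/n)^d\det\Sigma\,\det V$. By the next Theorem, it is at least $(c/n)^d\det\Sigma$.

**Theorem 3.2.** *For every invertible real $d\times d$ matrix $J$ with rows of unit length,*
$$\det D\ \ge\ \det P=(\det J)^2,\qquad\text{that is,}\qquad \det V\ge1 .$$
*Equality holds if and only if $J$ is orthogonal.*

These statements contain Theorems 3.1 and 3.2 of [5], where $g$ is assumed differentiable and positive at zero, and orthogonality is stated as a sufficient condition for equality. Theorem 3.2 will follow from the identity below, in which $\mathrm i=\sqrt{-1}$.

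**Proposition 3.3.** *Let $W=(W_1,\dots,W_d)^T$ have the distribution $N_d(0,P)$, and let $\omega$ be uniform on $(0,\pi/2)$ and independent of $W$. Let $\Lambda$ be the diagonal unitary matrix with $k$-th diagonal entry $\exp(\tfrac{\mathrm i}{2}W_k^2\tan\omega)$. Then*
$$D=E(\Lambda P\Lambda^*).$$

**3.2. Relation to earlier arguments.** The proof of Theorem 3.2 in [5] settles $d=2$ by a trigonometric inequality. For larger $d$, it partitions $P$ and $D$ and interprets their Schur complements through multiple correlation coefficients. These are compared by the theorem that nonlinear functions of two jointly normal vectors cannot be more highly correlated than the best linear ones. That theorem is usually proved with canonical variates and Hermite expansions. None of these steps occurs here.

The other route mentioned in the Introduction writes $D$ as an entrywise product $P\circ Q$, where $q_{kl}=(2/\pi)(\sin^{-1}\gamma_{kl})/\gamma_{kl}$, read as $2/\pi$ when $\gamma_{kl}=0$. The Taylor series of the arcsine and Schur's product theorem show that $Q$ is a correlation matrix. (Barber and Kolar [4] use this expansion to bound the least eigenvalue of $D$.) It remains to show that $\det(P\circ Q)\ge\det P$. This is Oppenheim's inequality [13], classically proved by an induction with Schur complements, and it also follows from the majorization theorem of Bapat and Sunder [3]. Proposition 3.3 replaces the series, the product theorem and this last result by a single integral.

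The idea of bounding a determinant by averaging over conjugates is not new. Marshall and Olkin [11] proved Hadamard's inequality in this way, and Andersson and Perlman [1] extended their argument to groups of unitary matrices. Such an average is not automatically available: for $d\ge4$, entrywise multiplication by a complex correlation matrix need not be an average of unitary conjugations (see e.g. Girard et al. [7], and Harris et al. [9] for related results). The contribution of this note is the explicit average in Proposition 3.3, which to our knowledge has not appeared before.

No novelty is claimed for the proof of Theorem 3.1. It applies the classical counting argument for sample quantiles (see e.g. Serfling [14], Section 2.3) to all co-ordinates together, and it takes the place of the appeal to [2] made in [5]. The arcsine formula used there is due to Sheppard [15], and its geometric derivation is well known (see e.g. Goemans and Williamson [8]).

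## 4. APPENDIX: THE PROOFS

*Proof of Theorem 3.1.* Condition throughout on the $X_j$ with $j\in\alpha$. Then $\mathbf X$, $R$ and $J$ are fixed, and the $m$ vectors $Z_j=\Sigma^{-1/2}(X_j-\theta)$, $j\notin\alpha$, are i.i.d. with density $f(z^Tz)$. Since $\mathbf X^{-1}X_j=\mathbf X^{-1}\theta+RJZ_j$, we have $\hat\phi_n=\mathbf X^{-1}\theta+RM_n$, where the $k$-th co-ordinate of $M_n$ is a median of the numbers $u_k^TZ_j$. Hence
$$\hat\theta_n-\theta=\Sigma^{1/2}J^{-1}M_n .$$
As $m/n\to1$, it is enough to show that $\sqrt m\,M_n$ converges in distribution to $N_d(0,cD)$.

Let $S_j=\operatorname{sgn}(JZ_j)$, where signs and inequalities of vectors are understood co-ordinatewise. By symmetry, $ES_j=0$. For $k\ne l$, the projection of $Z_j$ on the plane spanned by $u_k$ and $u_l$ has a uniformly distributed direction. The $k$-th and $l$-th signs are opposite when this direction lies in one of two sectors, each of angle $\cos^{-1}\gamma_{kl}$. Their product thus has mean $1-(2/\pi)\cos^{-1}\gamma_{kl}=(2/\pi)\sin^{-1}\gamma_{kl}$, so $S_j$ has dispersion matrix $D$.

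Fix $t\in\mathbb R^d$ and put
$$T_n=m^{-1/2}\sum_{j\notin\alpha}\operatorname{sgn}(JZ_j-m^{-1/2}t).$$
Each $u_k^TZ_j$ has density $g$. So the difference $\operatorname{sgn}(JZ_j-m^{-1/2}t)-S_j$ has mean $-2g(0)m^{-1/2}t+o(m^{-1/2})$. It is also bounded, and it is nonzero with probability tending to zero, so the variances of its co-ordinates tend to zero. These differences are i.i.d., and Chebyshev's inequality gives
$$T_n=m^{-1/2}\sum_{j\notin\alpha}S_j-2g(0)t+o_P(1).$$
By the central limit theorem, $T_n$ converges in distribution to $U-2g(0)t$, where $U$ is $N_d(0,D)$.

If more than half of a sample lies strictly on one side of a point, so does every median of the sample. Therefore
$$\Pr(T_n<0)\ \le\ \Pr(\sqrt m\,M_n\le t)\ \le\ \Pr(T_n\le0).$$
The co-ordinates of $U$ have no atoms, so both outer terms tend to $\Pr\{U\le2g(0)t\}$. As a function of $t$, this is the distribution function of $N_d(0,cD)$. $\square$

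The remaining two proofs are independent of the preceding one.

*Proof of Proposition 3.3.* Both sides have unit diagonal. Let $k\ne l$ and $\gamma=\gamma_{kl}$. The variables $W_k+W_l$ and $W_k-W_l$ are jointly normal and uncorrelated, with variances $2(1+\gamma)$ and $2(1-\gamma)$. Hence $(W_k^2-W_l^2)/2=\sqrt{1-\gamma^2}\,\xi\eta$, with $\xi,\eta$ independent and standard normal. For real $a$, conditioning on $\xi$ gives
$$Ee^{\mathrm ia\xi\eta}=Ee^{-a^2\xi^2/2}=(1+a^2)^{-1/2}.$$
So the $(k,l)$-th entry of $E(\Lambda P\Lambda^*)$, namely $\gamma\,E\exp\{\tfrac{\mathrm i}2(W_k^2-W_l^2)\tan\omega\}$, equals
$$\frac2\pi\int_0^{\pi/2}\frac{\gamma\,d\omega}{\sqrt{1+(1-\gamma^2)\tan^2\omega}}=\frac2\pi\int_0^{\pi/2}\frac{\gamma\cos\omega\,d\omega}{\sqrt{1-\gamma^2\sin^2\omega}}=\frac2\pi\sin^{-1}\gamma.\qquad\square$$

*Proof of Theorem 3.2.* The random matrix $H=\Lambda P\Lambda^*$ is Hermitian and positive definite, and $\det H=\det P$. Its mean $D$ is then positive definite too. Apply the arithmetic–geometric mean inequality to the eigenvalues of $D^{-1/2}HD^{-1/2}$:
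$$\Big(\frac{\det P}{\det D}\Big)^{1/d}\le\frac1d\operatorname{tr}(D^{-1}H).\tag{4.1}$$
Since $EH=D$, the right side has expectation $1$. Thus $\det D\ge\det P$.

If $J$ is orthogonal, then $P=D=I$ and equality holds. Conversely, let $\det D=\det P$. Then (4.1) is almost surely an equality, so the eigenvalues all equal $1$ and $H=D$ almost surely. Taking moduli of the entries gives $|\gamma_{kl}|=(2/\pi)\sin^{-1}|\gamma_{kl}|$. By strict convexity, $(2/\pi)\sin^{-1}x<x$ for $0<x<1$. Hence $\gamma_{kl}=0$ for $k\ne l$, and $J$ is orthogonal. $\square$
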